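\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Madm}{\mathcal{M}^{\mathrm{adm}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\dSSE}{\Delta\mathrm{SSE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Identity Shows That Lloyd's $K$-Means Is Frank-Wolfe}
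\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lloyd's algorithm reduces the sum of squared errors (SSE) of a clustering by
alternating assignment and averaging. Pokojovy, Jobe and Lacoste-Julien
identified it with the unit-step Frank-Wolfe (FW) method for a concave
objective, and bounded the smallest FW gap up to step $t$ by $h_0/(t+1)$, where
$h_0$ is the initial suboptimality. We derive both conclusions from the
classical parallel-axis identity. The proof calculates no derivative, takes no
limit, invokes no FW convergence theorem, and treats empty and non-empty
clusters together. One clause of the original theorem, which equates the gap
with the drop in SSE, fails on three data points. The same identity gives the
exact relation between the two quantities and shows that each obeys the
original bound.
\end{abstract}

\section{INTRODUCTION}

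$K$-means clustering divides a dataset into $K$ groups so that the total
squared distance from the points to their group means is small. The standard
method, due to \citet{lloyd}, repeatedly sends each point to a nearest center
and moves each center to the mean of its points.

There are several ways to read this procedure as an optimization method.
\citet{pjl}, henceforth PJL, showed that it is the FW algorithm on the polytope
of fractional assignments. Their main result (Theorem~8 and its subsequent
extension to empty clusters) consists of this identification and an
$\mathcal{O}(1/t)$ bound on the FW gap. They calculate the gradient and Hessian
of the SSE, check that the Hessian is negative semidefinite, approximate each
empty cluster by clusters of vanishing mass, and apply a convergence theorem
for concave FW. All four steps can be replaced by one observation: \emph{the
assignment cost with frozen centers exceeds the SSE by a sum of squares, which
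vanishes at the current assignment.}

\paragraph{Contributions.}
\begin{itemize}
\item We give a short, self-contained proof of the identification and of the
rate, with the same constant (Lemma~\ref{lem} and Theorem~\ref{thm}). Ties,
initialization and the centers of empty clusters are all arbitrary.

\item PJL's statement also says that the smallest gap \emph{equals} the smallest
drop in SSE. We do not prove this clause, because it is false
(Section~\ref{sec:examples}). We replace it by an exact formula, which turns
the equality into an inequality and preserves the bound on both sides of it.
\end{itemize}

\paragraph{Relevance.}
Empty clusters are the delicate case for a proof by differentiation, since the
gradient has no continuous extension to them. In the present proof, an empty
cluster is just a zero column in a sum. This also covers centers outside the
convex hull of the data, which PJL's algorithm permits but their approximation
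argument does not reach.

\paragraph{Setup.}
Fix $\bx_1,\dots,\bx_n\in\R^d$. Let $\M$ be the set of non-negative $n\times K$
matrices with unit row sums. It is the convex hull of the set $\M_0$ of its
$0/1$ matrices, which encode partitions with possibly empty parts. Let $\Madm$
be the convex hull of the partitions with no empty part. The SSE is
\begin{equation}\label{eq:f}
 f(\bw)=\sum_{k:\,n_k^{\bw}>0}\ \sum_{i=1}^n w_{ik}\|\bx_i-\bar{\bx}_k^{\bw}\|^2,
 \qquad n_k^{\bw}=\sum_{i=1}^n w_{ik},
 \qquad \bar{\bx}_k^{\bw}=\frac{1}{n_k^{\bw}}\sum_{i=1}^n w_{ik}\bx_i .
\end{equation}
This formula defines $f$ on $\M$, and also on the open set $\cU\supset\Madm$ of
all real $n\times K$ matrices with positive column sums. On $\cU$ it is a
rational function without poles, hence smooth. Throughout,
$\ip{\bs}{\br}=\sum_{i,k}s_{ik}r_{ik}$.

\section{RELATED WORK}

\paragraph{Frank-Wolfe Algorithm.}
The method of \citet{fw} moves toward a minimizer of the linearized objective.
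For smooth concave objectives, \citet[Lemma~2.1]{ys} bound the gap under unit
steps by telescoping, and PJL's Theorem~3 adapts that proof to the nonsmooth
case. The nonsmooth bound already appears, stated for the maximization of a
convex function, in \citet[Theorem~1]{jnrs}. Our last step is the same
telescoping sum.

\paragraph{$K$-means Clustering as Concave Minimization.}
\citet[Lemma~1]{si} showed that $f$ is concave, as a minimum of linear
functions. The idea closest to our proof is that of
\citet[Section~2.1]{tang}. They view a $K$-means step as the minimization of a
linear upper bound that is tight at the current partition, and they point out
the link between this bound, concavity and first-order Taylor expansion.

The identity we use is the classical parallel-axis (K\"onig--Huygens) formula,
a standard tool in the analysis of $K$-means \citep[see, e.g.,][]{kanungo}.
\citet[Lemma~4.1]{lmt} state a version for the fractional transfer of one
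point. They also note that every center is optimal for an empty cluster. None of
these ingredients is claimed as new. What we add is the reduction of PJL's
whole theorem to this one identity, and the resulting correction.

\section{UNIT-STEP FW FOR CONCAVE OBJECTIVES}

This section fixes terminology. For a concave function $f$ on a compact convex
set $\cP$, the set of supergradients at $\bw\in\cP$ is
\[
 \partial f(\bw)=\{\br : f(\bs)\le f(\bw)+\ip{\bs-\bw}{\br}
 \text{ for all }\bs\in\cP\}.
\]
As in PJL, this is the convex subdifferential of $-f$ with its sign reversed.
Remark~\ref{rem:clarke} covers Clarke's definition as well.

\begin{algorithm}[FW with unit step-size]\label{alg:fw}
Start from $\bw^{(0)}\in\cP$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item Pick $\br^{(t)}\in\partial f(\bw^{(t)})$. Smooth FW takes
$\br^{(t)}=\nabla f(\bw^{(t)})$.
\item Let $\bw^{(t+1)}$ be a minimizer of $\ip{\cdot}{\br^{(t)}}$ over $\cP$.
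\item Record the gap
$g_t=\max_{\bs\in\cP}\ip{\bw^{(t)}-\bs}{\br^{(t)}}
    =\ip{\bw^{(t)}-\bw^{(t+1)}}{\br^{(t)}}\ge0$.
\end{enumerate}
\end{algorithm}

A stopping test only truncates a run, so we leave such tests out of the
algorithms and return to them at the end of Section~\ref{sec:main}.

\begin{remark}
The general bound of \citet{jnrs} and of PJL's Theorem~3 is not needed below,
but we recall its proof. Taking $\bs=\bw^{(t+1)}$ in the definition of
$\partial f(\bw^{(t)})$ gives $g_t\le f(\bw^{(t)})-f(\bw^{(t+1)})$. Summing gives
$(t+1)\min_{\tau\le t}g_\tau\le f(\bw^{(0)})-\inf_{\cP}f$.
\end{remark}

\section{LLOYD'S $K$-MEANS AS FW VIA ONE IDENTITY}\label{sec:main}

From now on, $f$ is the SSE~\eqref{eq:f}. For centers
$\bmu=(\bmu_1,\dots,\bmu_K)\in(\R^d)^K$, let $\bD(\bmu)$ be the $n\times K$
matrix with entries $\|\bx_i-\bmu_k\|^2$. Say that $\bmu$ \emph{fits} $\bw$ if
$\bmu_k=\bar{\bx}_k^{\bw}$ whenever $n_k^{\bw}>0$. Nothing is required of the
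other centers, and every $\bw\in\M$ is fitted by some $\bmu$.

\begin{algorithm}[Lloyd's $K$-means]\label{alg:lloyd}
Start from any $\bw^{(0)}\in\M_0$, for instance the nearest-seed partition for
$K$ given seeds. For $t=0,\dots,T-1$:
\begin{enumerate}
\item Choose centers $\bmu^{(t)}$ that fit $\bw^{(t)}$. An empty cluster may
keep its previous center or receive any new one.
\item Form $\bw^{(t+1)}\in\M_0$ by assigning each $\bx_i$ to a nearest center of
$\bmu^{(t)}$, breaking ties in any way.
\item Record $\dSSE_t=f(\bw^{(t)})-f(\bw^{(t+1)})$.
\end{enumerate}
\end{algorithm}

\begin{lemma}[Parallel-axis identity]\label{lem}
For all $\bs\in\M\cup\cU$ and all centers $\bmu$,
\begin{equation}\label{eq:id}
 \ip{\bs}{\bD(\bmu)}-f(\bs)
 =\sum_{k:\,n_k^{\bs}>0} n_k^{\bs}\,\|\bar{\bx}_k^{\bs}-\bmu_k\|^2 .
\end{equation}
In particular, $f(\bs)\le\ip{\bs}{\bD(\bmu)}$, with equality exactly when
$\bmu$ fits $\bs$.
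\end{lemma}

\begin{proof}
Consider column $k$. If $n_k^{\bs}=0$, then $\bs\in\M$, so the column is zero
and contributes nothing. Otherwise, multiply
\[
 \|\bx_i-\bmu_k\|^2-\|\bx_i-\bar{\bx}_k^{\bs}\|^2
 =\|\bar{\bx}_k^{\bs}-\bmu_k\|^2
 +2(\bx_i-\bar{\bx}_k^{\bs})\cdot(\bar{\bx}_k^{\bs}-\bmu_k)
\]
by $s_{ik}$, sum over $i$, and use
$\sum_i s_{ik}(\bx_i-\bar{\bx}_k^{\bs})=\boldsymbol{0}$.
\end{proof}

\begin{theorem}[Lloyd's algorithm is FW]\label{thm}
The function $f$ is concave on $\M$, and every run of
Algorithm~\ref{alg:lloyd} has the following properties.
\begin{enumerate}
\item[(a)] It is a run of Algorithm~\ref{alg:fw} on $\M$, with
$\br^{(t)}=\bD(\bmu^{(t)})$.
\item[(b)] If no cluster is ever empty, it is also a run of smooth FW on
$\Madm$, with the same gaps.
\item[(c)] Let $h_0=f(\bw^{(0)})-\min_{\M}f$. For $0\le t\le T-1$, writing
$\bs=\bw^{(t+1)}$,
\begin{gather}
 \dSSE_t-g_t=\sum_{k:\,n_k^{\bs}>0}
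 n_k^{\bs}\,\|\bar{\bx}_k^{\bs}-\bmu_k^{(t)}\|^2, \label{eq:defect}\\
 \min_{0\le\tau\le t}g_\tau\ \le\ \min_{0\le\tau\le t}\dSSE_\tau
 \ \le\ \frac{h_0}{t+1}. \label{eq:rate}
\end{gather}
\end{enumerate}
\end{theorem}

The idea is that a linear function touching $f$ from above certifies concavity
and supplies the supergradient at the same time.

\begin{proof}
Take $\bw\in\M$, let $\bmu$ fit $\bw$, and put $\br=\bD(\bmu)$. By
Lemma~\ref{lem},
\begin{equation}\label{eq:touch}
 f(\bs)\le\ip{\bs}{\br}\quad\text{for all }\bs\in\M\cup\cU,
 \qquad f(\bw)=\ip{\bw}{\br}.
\end{equation}
If $\bw=\lambda\ba+(1-\lambda)\bb$ with $\ba,\bb\in\M$ and $\lambda\in[0,1]$,
then
\[
 f(\bw)=\lambda\ip{\ba}{\br}+(1-\lambda)\ip{\bb}{\br}
 \ge\lambda f(\ba)+(1-\lambda)f(\bb).
\]
So $f$ is concave, and its minimum over $\M$ is attained in the finite set
$\M_0$.

(a) Subtracting the two relations in \eqref{eq:touch} gives
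$\br\in\partial f(\bw)$. In particular,
$\br^{(t)}\in\partial f(\bw^{(t)})$. The rows of $\bs\in\M$ range independently
over the probability vectors, so $\bs$ minimizes $\ip{\bs}{\br^{(t)}}$ exactly
when each row is supported on the smallest entries of that row of $\br^{(t)}$.
For $\bs\in\M_0$, this is the nearest-center rule.

(b) If $\bw\in\M\cap\cU$, then by \eqref{eq:touch} the smooth function
$\ip{\cdot}{\br}-f$ attains its minimum over the open set $\cU$ at $\bw$. Hence
$\br=\nabla f(\bw)$, and this applies to each $\bw^{(t)}$. The minimizer
$\bw^{(t+1)}$ over $\M$ lies in the subset $\Madm$, so it is a minimizer there
too.

(c) Since $\ip{\bw^{(t)}}{\br^{(t)}}=f(\bw^{(t)})$, we have
$\dSSE_t-g_t=\ip{\bw^{(t+1)}}{\br^{(t)}}-f(\bw^{(t+1)})$. Thus
\eqref{eq:defect} is an instance of \eqref{eq:id}, and $g_t\le\dSSE_t$. Finally,
$\sum_{\tau=0}^{t}\dSSE_\tau=f(\bw^{(0)})-f(\bw^{(t+1)})\le h_0$, which gives
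\eqref{eq:rate}.
\end{proof}

The proof of (a) also shows in what sense the iterates coincide. Without ties,
the linear minimizer is unique. With ties, the minimizing vertices of $\M$ are
precisely the assignments that Lloyd's algorithm may choose.

\begin{remark}[Clarke's subdifferential]\label{rem:clarke}
Clarke's definition applies to a function that is Lipschitz on a full
neighborhood of the point, so it calls for an extension of $f$ beyond $\M$. Let
$B$ be a closed ball containing the data and the centers of the run, and set
\[
 F(\bs)=\min_{\bmu\in B^K}\ip{\bs}{\bD(\bmu)},\qquad \bs\in\R^{n\times K}.
\]
As a minimum of linear functions with bounded coefficients, $F$ is concave and
Lipschitz. Every $\bs\in\M$ is fitted by some $\bmu\in B^K$, so $F=f$ on $\M$ by
Lemma~\ref{lem}. In particular, $f$ is continuous on $\M$. Moreover,
$F\le\ip{\cdot}{\br^{(t)}}$ everywhere, with equality at $\bw^{(t)}$. The Clarke
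subdifferential of a Lipschitz concave function on a Euclidean space is its set
of supergradients \citep[Propositions~2.2.7 and~2.3.1]{clarke}. Hence
$\br^{(t)}$ is a Clarke subgradient of $F$ at $\bw^{(t)}$. Under either
definition, PJL's Clarke gap, which minimizes the gap over the subdifferential,
is at most $g_t$ and so obeys the same bound.
\end{remark}

\paragraph{Practical Implications.}
By \eqref{eq:rate}, the test $\dSSE_\tau\le\mathrm{tol}$ succeeds at some
$\tau\le t$ once $t+1\ge h_0/\mathrm{tol}$. By \eqref{eq:defect}, it then
certifies $g_\tau\le\mathrm{tol}$. Since $h_0\le f(\bw^{(0)})$, PJL's stopping
rule and iteration count remain valid.

The displacement of the centers is controlled as well. If empty clusters keep
their centers, then every center that moves has at least one point, so
\eqref{eq:defect} gives
$\sum_k\|\bmu_k^{(t+1)}-\bmu_k^{(t)}\|^2\le\dSSE_t$. The running minimum of the
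left side is therefore also at most $h_0/(t+1)$.

\section{NUMERICAL EXAMPLES}\label{sec:examples}

Three hand computations explain where Theorem~\ref{thm} differs from PJL's
formulation. Each uses the points $0,2,a\in\R$ and the seeds $0$ and $2$, so the
initial clusters are $\{0\}$ and $\{2,a\}$.

\paragraph{Gap Versus Drop in SSE.}
Let $K=2$ and $a=8$. Then $\bmu^{(0)}=(0,5)$ and $f(\bw^{(0)})=0+9+9=18$. The
next partition is $\{0,2\},\{8\}$, and it never changes again. Its cost is
$0+4+9=13$ at the old centers and $1+1+0=2$ at its own means $(1,8)$. Hence
\[
 g_0=18-13=5,\qquad \dSSE_0=18-2=16 .
\]
The difference is $2\cdot1^2+1\cdot3^2=11$, as \eqref{eq:defect} requires. There
are no ties and no empty clusters, so the equality
$\min_{\tau\le t}g_\tau=\min_{\tau\le t}\dSSE_\tau$ in PJL's Theorem~8 fails at
$t=0$. The slip is in the display preceding that theorem, where the cost of the
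new partition at the old centers is identified with its SSE.

\paragraph{A Tie.}
Let $K=2$ and $a=6$. Then $\bmu^{(0)}=(0,4)$ and $f(\bw^{(0)})=8$. The point $2$
is equidistant from the centers, and $g_0=0$. If that point changes cluster,
then $\dSSE_0=6$, so no constant multiple of the gap bounds the drop. If it
stays, the run is stationary at $\bw^{(0)}$. Yet transferring any fraction
$\gamma\in(0,1]$ of it leaves $\ip{\cdot}{\br^{(0)}}$ equal to $8$ and moves the
first mean to $2\gamma/(1+\gamma)\ne0$. By \eqref{eq:id}, this makes $f<8$. So a
zero gap does not imply a local minimum, as \citet[Section~3.1]{lmt} showed with
a similar example.

\paragraph{A Distant Empty Cluster.}
Let $K=3$ and $a=8$, with a third seed at $100$ that is kept as the center of its
empty cluster. The third column of $\br^{(0)}$ is $(100^2,98^2,92^2)$. At any
point of $\M\cap\cU$, all means lie in $[0,8]$, so all entries of $\nabla f$ are
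at most $64$. Thus $\br^{(0)}$ is not a limit of such gradients, although
Theorem~\ref{thm} applies to this run.

\section{DISCUSSION \& IMPLICATIONS}

\paragraph{Discussion.}
The sign of the right side of \eqref{eq:id} replaces the gradient and Hessian
calculations. Its independence of the centers of empty clusters replaces the
limiting argument, and its value is the difference between the drop and the
gap. One could also shorten PJL's proof by combining the concavity lemma of
\citet{si}, a rule for differentiating a minimum, and the theorem of
\citet{jnrs}. The proof above needs none of these three results, and it gives
the exact formula \eqref{eq:defect} where they give an inequality.

\paragraph{Limitations.}
Like the original bound, \eqref{eq:rate} concerns the best of the first $t+1$
iterates and measures first-order stationarity. It does not bound the
suboptimality of the final clustering, and the second example shows that it
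does not guarantee local minimality.

\end{document}
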